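\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}
\newcommand{\bR}{\mathbf R}
\newcommand{\bc}{\mathbf c}
\newcommand{\by}{\mathbf y}
\newcommand{\bPsi}{\boldsymbol\Psi}

\begin{document}
\title{Augmented Subspace Scheme with Polylogarithmic Memory for the Lowest Weak Galerkin Eigenpairs on Quasi-Uniform Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the lowest eigenpairs of a weak Galerkin (WG) discretization can be computed without ever storing a function on the fine mesh. The setting is a second order Dirichlet problem in dimension $d=2,3$ with a measurable, uniformly elliptic coefficient, a fixed polynomial degree, and a quasi-uniform simplicial mesh of size $h$ with $N$ unknowns. The mesh and the element matrices are read-only input, accessible by location. A deterministic augmented subspace scheme computes the first $k\le cN$ eigenvalues to relative accuracy $\eps$ in $\Ot(N+k^3)$ bit operations and writes out eigenfunction approximations in $\Ot(Nk)$ more. It uses $\Ot(k^2)$ bits of working memory. Here $\Ot$ hides powers of $\log(N/\eps)$, and no spectral gap is assumed. We also determine how the memory depends on rereading the input. If at most $\theta N$ reads of element matrices are repetitions, $0\le\theta\le1$, then $\Ot((\theta+h)^{1-d})$ bits suffice for the first eigenvalue. On convex domains, for a suitable inverse polynomial accuracy, every algorithm with a fixed reading order needs this much memory up to logarithmic factors.
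\end{abstract}

\section{Introduction}
The size of the eigenvalue problems that can be solved is limited by memory and communication as well as by arithmetic. For a few eigenpairs of an elliptic operator, the arithmetic is well understood. Preconditioned eigensolvers \cite{Knyazev} and multilevel correction methods \cite{LinXie,XZO} need about as much work as a few multigrid solves. However, they keep at least one vector of length $N$ in memory, where $N$ is the number of fine unknowns.

The augmented subspace method suggests that this may be unnecessary. It solves the eigenvalue problem only in a coarse space enlarged by a few fine functions, and it uses the fine space only for boundary value problems. Its eigenpair-wise version avoids orthogonalization in the fine space \cite{XXZ}. Feng, Guan, Xie and Zhou \cite{FGXZ} extended the method to the weak Galerkin (WG) elements of \cite{WangYe}. They showed that a conforming linear coarse space can be chosen independently of the fine mesh, and they proposed a parallel WG eigensolver as the next step. If their iteration starts in the coarse space, each iterate is a combination of coarse functions to which the solution operator has been applied a few times. It therefore has a description whose length does not depend on $N$. We ask whether the computation can be carried out with such descriptions alone, at nearly the same cost.

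For boundary value problems, a related goal goes back to Brandt's segmental refinement \cite[\S7.5]{Brandt}, \cite[\S8.7]{BrandtLivne}, \cite{BrandtDiskin,Adams}. This variant of full multigrid visits the fine grids in overlapping patches and aims at discretization accuracy with polylogarithmic storage. We know of no proof that it attains this. The experiments in \cite{ABKS} concern the Poisson equation and reveal a dependence of the accuracy on the patch size that had not been predicted; variable coefficients and unstructured grids are left there for future work. The recent multigrid method of \cite{Bauer} has linear storage. Leiserson, Rao and Toledo \cite{LRT} use linearity to reduce the memory traffic of multigrid, while the vectors remain in secondary storage. Graph Laplacian systems can be solved in nearly logarithmic space \cite{MRSV}, but that algorithm has no nearly linear time bound.

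This paper answers the question for measurable, uniformly elliptic coefficients, fixed polynomial degree, and quasi-uniform meshes of Lipschitz polyhedra in dimension $d=2,3$. The input is read-only and accessible by location, and the output is write-only. We write $\Ot(\cdot)$ for bounds up to a power of $\log(N/\eps)$. By Theorem \ref{thm:upper}, the first $k\le cN$ eigenpairs can be computed to any algebraic accuracy $\eps$ with
\[
\Ot(Nk+k^3)\ \text{bit operations}\qquad\text{and}\qquad \Ot(k^2)\ \text{bits of working memory}.
\]
For fixed $k$, the time is nearly linear and the memory is polylogarithmic. No elliptic regularity, spectral gap or initial guess is needed. The same construction solves the boundary value problem in nearly linear time and polylogarithmic memory. It also gives a parallel eigenvalue solver in which all processors but one communicate only polylogarithmically many bits. To our knowledge, these are the first proofs of such simultaneous bounds on time and memory.

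The algorithm reads some element matrices more than once, and we determine the price of limiting this. Suppose that at most $\theta N$ reads are repetitions, $0\le\theta\le1$. On a convex domain, among algorithms with a fixed reading order, the least memory needed to compute the first eigenvalue to a suitable inverse polynomial accuracy is
\[
(\theta+h)^{1-d}\quad\text{up to logarithmic factors}
\]
(Theorems \ref{thm:upper} and \ref{thm:lower}). Thus a single pass must store as much as a cross-section of the mesh, whereas any fixed positive $\theta$ permits polylogarithmic memory.

The difficulty is that each multilevel iteration needs global information from the previous one. Recomputing the fine values whenever they are needed multiplies the work from level to level. We instead regard all iterations together as one block triangular system and eliminate its \emph{levels}, starting with the finest. Because the system is triangular in the iteration index, the Schur complements are exactly banded, with the same bound on the bandwidth at every level. They can be evaluated on overlapping tiles with no truncation error. The tiles come from segmental refinement, and the use of linear responses over many iterations is akin to \cite{LRT}. Numerical upscaling \cite{MP} and the gamblet transform \cite{Owhadi} also construct local coarse operators for rough coefficients, by truncating exponential tails.

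Section \ref{sec:wg} introduces the discretization and a multilevel preconditioner. Section \ref{sec:aug} defines the augmented subspace scheme and estimates its error. Section \ref{sec:impl} implements it with small memory, and Section \ref{sec:lower} proves the lower bound. The last section lists the limitations of the results.

\section{Discretization by WG finite element method}\label{sec:wg}
Let $\Omega$ be a connected Lipschitz polygon or polyhedron with $\overline\Omega\subset(0,1)^d$, $d=2,3$, and fix a triangulation $\mathcal T_0$ of $\Omega$ with rational vertices. We consider
\[
-\nabla\cdot(A\nabla u)=\lambda u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\]
where $A$ is measurable and symmetric, and $c_AI\le A\le C_AI$ with $c_A>0$. Let $\mathcal T_h$ be a conforming, shape-regular and quasi-uniform simplicial mesh of $\Omega$ with sufficiently small mesh size $h$. It need not be a refinement of $\mathcal T_0$. Fix a degree $r\ge0$. The constants $c,C>0$, and those implied by $\simeq$, depend only on $\mathcal T_0$, $r$, $c_A$, $C_A$ and the regularity constants of the mesh. The algorithms may use these constants.

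We treat both WG elements of \cite{WangYe,FGXZ}. The space $V_h$ consists of pairs $v=\{v_0,v_b\}$, where $v_0$ is a polynomial of degree at most $r$ on each element, $v_b$ is a polynomial of degree at most $s$ on each face, and $v_b=0$ on $\partial\Omega$. Either $s=r$ and $G_r(K)=[\mathcal P_r(K)]^d+\mathbf x\mathcal P_r(K)$, or $s=r+1$ and $G_r(K)=[\mathcal P_{r+1}(K)]^d$. The weak gradient $\nabla_wv|_K\in G_r(K)$ is defined by
\begin{equation}\label{eq:wgrad}
(\nabla_wv,\chi)_K=-(v_0,\nabla\cdot\chi)_K+\langle v_b,\chi\cdot\mathbf n\rangle_{\partial K},\qquad\forall\chi\in G_r(K).
\end{equation}
Set $a_h(v,w)=(A\nabla_wv,\nabla_ww)$ and $b_h(v,w)=(v_0,w_0)$. These forms induce a norm $\|\cdot\|_{a,h}$ and a seminorm $\|\cdot\|_{b,h}$. The discrete eigenvalue problem is
\begin{equation}\label{eq:evp}
a_h(\bar u,v)=\bar\lambda\,b_h(\bar u,v),\qquad\forall v\in V_h.
\end{equation}
Define $T_h:V_h\to V_h$ by $a_h(T_hv,w)=b_h(v,w)$. It has eigenvalues $\bar\mu_1\ge\dots\ge\bar\mu_N\ge0$ and $a_h$-orthonormal eigenvectors $\bar u_1,\dots,\bar u_N$, where $N=\dim V_h\simeq h^{-d}$. The eigenvalues of (\ref{eq:evp}) are $\bar\lambda_i=1/\bar\mu_i$ for $\bar\mu_i>0$.

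We use the standard Lagrange bases on elements and faces, with the barycenter as node for degree zero. Functions are identified with their coefficient vectors, and $|\cdot|$ is the Euclidean norm. The matrices of $a_h$ and $b_h$ are $A_h$ and $M_h$.

Let $2^{-L}\le h<2^{1-L}$. For $0\le j<L$, let $W_j\subset H^1_0(\Omega)$ be the linear finite element space on the $j$-th regular refinement $\mathcal T_j$ of $\mathcal T_0$, with its nodal basis. Put $W_L=V_h$. Denote by $Q_h=\{Q_0,Q_b\}$ the element and face $L^2$ projections, by $\mathbb Q_h$ the elementwise $L^2$ projection onto $G_r(K)$, and by $I_h$ linear nodal interpolation on $\mathcal T_h$. The prolongation $P_j:W_{j-1}\to W_j$ is the inclusion for $j<L$, and $P_L=Q_hI_h$. We set
\[
\Phi_j=P_L\cdots P_{j+1}:W_j\to V_h,\qquad \Phi_L=I.
\]

We use three known facts. The first is $\nabla_wQ_hz=\mathbb Q_h\nabla z$ for $z\in H_0^1(\Omega)$ \cite{WangYe}. The second is the norm equivalence \cite{CWWY}, \cite[Lemma 4.1]{FGXZ}
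\begin{equation}\label{eq:equiv}
\|v\|_{a,h}^2\simeq\sum_{K}e_K(v)^2,\qquad e_K(v)^2=\|\nabla v_0\|_{0,K}^2+h^{-1}\|v_0-v_b\|_{0,\partial K}^2 .
\end{equation}
The third is the multilevel norm equivalence \cite{BY,Oswald}
\begin{equation}\label{eq:oswald}
\|\nabla w\|_0^2\simeq\min\Big\{\sum_{j<L}2^{(2-d)j}|w_j|^2:\ w=\sum_{j<L}w_j,\ w_j\in W_j\Big\},\qquad w\in W_{L-1}.
\end{equation}
The next two lemmas are standard in auxiliary space preconditioning (cf.\ \cite{CWWY}). We prove them in the form needed here.

\begin{lemma}\label{lem:transfer}
Let $j<L$. Every $w\in W_j$ satisfies
\begin{equation}\label{eq:t1}
\|\Phi_jw\|_{a,h}+h^{-1}\|w-I_hw\|_0+h^{-1}\|w-(\Phi_jw)_0\|_0\le C\|\nabla w\|_0.
\end{equation}
For every $v\in V_h$ there is $w\in W_j$ such that
\begin{equation}\label{eq:t2}
\|\nabla w\|_0+2^jh^{d/2}|v-\Phi_jw|\le C\|v\|_{a,h}.
\end{equation}
\end{lemma}
\begin{proof}
On $K\in\mathcal T_h$, the functions $|\nabla I_hw|$, $h^{-1}|w-I_hw|$ and $h^{-1}|w-Q_0I_hw|$ are bounded by $C\|\nabla w\|_{\infty,K}$. The meshes $\mathcal T_h$ and $\mathcal T_{L-1}$ are quasi-uniform and have comparable sizes, so $\sum_Kh^d\|\nabla w\|_{\infty,K}^2\le C\|\nabla w\|_0^2$. Since $\nabla_w\Phi_jw=\nabla I_hw$, we obtain (\ref{eq:t1}).

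Given $v$, let $z\in H_0^1(\Omega)$ be piecewise linear on $\mathcal T_h$, with value at each interior vertex equal to the mean of the values of $v_0$ there. By scaling, any two values taken by $v_0$ on $K$ or by $v_b$ on $\partial K$ differ by at most $Ch^{1-d/2}e_K(v)$. The elements around a vertex are connected through faces. At a boundary vertex, one of them has a face on which $v_b=0$. Hence (\ref{eq:equiv}) gives
\begin{equation}\label{eq:avg}
\|\nabla z\|_0+h^{d/2-1}|v-Q_hz|\le C\|v\|_{a,h}.
\end{equation}
The Scott--Zhang interpolant $w\in W_j$ of $z$ satisfies $\|\nabla w\|_0+2^j\|z-w\|_0\le C\|\nabla z\|_0$ \cite{SZ}. By (\ref{eq:t1}),
\[
h^{d/2}|Q_hz-\Phi_jw|\le C\|z-I_hw\|_0\le C2^{-j}\|\nabla z\|_0 .
\]
Together with (\ref{eq:avg}), this proves (\ref{eq:t2}).
\end{proof}

We use the preconditioner of Bramble, Pasciak and Xu \cite{BPX} in the form
\[
B=\sum_{j=0}^L\omega_j\Phi_j\Phi_j^T,\qquad \omega_j=\omega\,2^{(d-2)j},
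\]
where the constant $\omega$ is a sufficiently small power of two.

\begin{lemma}\label{lem:bpx}
We have $ch^dI\le A_h\le Ch^{d-2}I$ and $cA_h^{-1}\le B\le\frac12A_h^{-1}$. If $2^jh$ is smaller than a suitable constant, then
\begin{equation}\label{eq:mass}
\|\Phi_jw\|_{b,h}\ge\tfrac12\|w\|_0\ge c\,2^{-jd/2}|w|,\qquad\forall w\in W_j.
\end{equation}
Furthermore, there is a constant $c_0>0$ such that
\begin{equation}\label{eq:weyl}
ck^{-2/d}\le\bar\mu_k\le\bar\mu_1\le C,\qquad1\le k\le c_0N.
\end{equation}
\end{lemma}
\begin{proof}
The upper bound for $A_h$ follows from (\ref{eq:equiv}). By (\ref{eq:avg}) and the Friedrichs inequality for $z$, we have $\|v\|_{b,h}\le Ch^{d/2}|v|\le C\|v\|_{a,h}$. This gives the lower bound for $A_h$, and $\bar\mu_1\le C$.

The number $v^TB^{-1}v$ is the minimum of $\sum_j\omega_j^{-1}|w_j|^2$ over all decompositions $v=\sum_{j\le L}\Phi_jw_j$. This minimum is at most $C\omega^{-1}\|v\|_{a,h}^2$, by (\ref{eq:t2}) with $j=L-1$ and (\ref{eq:oswald}). It is at least $c\,\omega^{-1}\|v\|_{a,h}^2$, by (\ref{eq:t1}), (\ref{eq:oswald}) and $A_h\le Ch^{d-2}I$. This proves the bounds for $B$.

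Estimate (\ref{eq:mass}) follows from (\ref{eq:t1}) and the inverse inequality $\|\nabla w\|_0\le C2^j\|w\|_0$. For the same $j$, the map $\Phi_j$ is therefore injective, and $\|\Phi_jw\|_{a,h}\le C2^j\|\Phi_jw\|_{b,h}$. Take the least $j$ with $\dim W_j\ge k$. Then $2^j\le Ck^{1/d}$, and the min-max principle gives (\ref{eq:weyl}).
\end{proof}

\section{Augmented subspace method and its error estimates}\label{sec:aug}
The scheme in this section depends on the fine space only through a few coarse matrices. Fix $1\le k\le c_0N$ and $0<\eps<1/2$. Set $\delta=c\,\eps^2k^{-3}$ with a sufficiently small constant $c$.

Let $\widehat A$ be assembled from the element stiffness matrices, rounded to $O(\log(N/\delta))$ binary digits. By Lemma \ref{lem:bpx}, we can ensure $(1-\delta)A_h\le\widehat A\le(1+\delta)A_h$, and then $c\widehat A^{-1}\le B\le\widehat A^{-1}$. We solve boundary value problems by $n$ Richardson steps, that is, with the symmetric matrix
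\[
S=\sum_{l=0}^{n-1}(I-B\widehat A)^lB=\big(I-(I-B\widehat A)^n\big)\widehat A^{-1}.
\]
For a suitable $n=O(\log(1/\delta))$ we have
\begin{equation}\label{eq:S}
(1-\delta)A_h\le S^{-1}\le(1+3\delta)A_h .
\end{equation}
The operator $T=SM_h$ is self-adjoint for the inner product $(v,w)_S=v^TS^{-1}w$. Its eigenvalues $\mu_1\ge\mu_2\ge\cdots$ satisfy
\begin{equation}\label{eq:mu}
(1+3\delta)^{-1}\bar\mu_i\le\mu_i\le(1-\delta)^{-1}\bar\mu_i .
\end{equation}

The coarse space is $W_H=W_J$, where $H=2^{-J}$, and we write $\Phi=\Phi_J$. Let $\Pi$ be the $b_h$-orthogonal projection onto $\Phi W_H$. By (\ref{eq:t2}), $\|v-\Pi v\|_{b,h}\le CH\|v\|_S$. In view of (\ref{eq:weyl}), we can choose $J$ a priori so that
\begin{equation}\label{eq:coarse}
\dim W_H\le C2^{dJ}\le Ck,\qquad\|v-\Pi v\|_{b,h}^2\le\tfrac12\mu_k\|v\|_S^2,\quad\forall v\in V_h .
\end{equation}
After decreasing $c_0$, we have $J<L$, and (\ref{eq:mass}) holds for $j=J$. In particular, $\Pi$ is well defined.

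We augment the coarse space by its images under $T,\dots,T^{m-1}$ and apply $T$ once more. The resulting space is the range of
\[
Z=[\,T\Phi,\ T^2\Phi,\ \dots,\ T^m\Phi\,].
\]
Its stiffness and mass matrices are block Hankel matrices formed from the \emph{coarse moments} $\mathcal M_i=\Phi^TM_hT^i\Phi$:
\[
\mathcal H_a=Z^TS^{-1}Z=[\mathcal M_{i+j-1}]_{i,j=1}^m,\qquad\mathcal H_b=Z^TM_hZ=[\mathcal M_{i+j}]_{i,j=1}^m .
\]
The columns of $Z$ may be dependent, so we use a small regularization parameter $\alpha>0$.

\begin{algorithm}[Augmented subspace method for the first $k$ eigenpairs]\label{alg}\leavevmode
\begin{enumerate}
\item Compute $\mathcal M_1,\dots,\mathcal M_{2m}$.
\item Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\mathcal H_b\xi=\nu(\mathcal H_a+\alpha I)\xi$. Solve this problem accurately enough to obtain numbers $\lambda_i$ and vectors $\Xi=[\xi_1,\dots,\xi_k]$ with
\begin{equation}\label{eq:small}
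|\lambda_i\nu_i-1|\le\delta,\qquad\Xi^T(\mathcal H_a+\alpha I)\Xi\le I,\qquad\xi_i^T\mathcal H_b\xi_i\ge(1-\delta)\nu_i .
\end{equation}
\item The approximate eigenpairs are $(\lambda_i,u_i)$ with $u_i=Z\xi_i$, $1\le i\le k$.
\end{enumerate}
\end{algorithm}

The following estimate uses only the $L^2$ approximation property (\ref{eq:coarse}). Similar expansions around a coarse space appear in \cite{BekasSaad}.

\begin{lemma}\label{lem:ritz}
One can choose $m=O(\log(k/\delta))$ and $\alpha$ with $\log(1/\alpha)=O(m\log(2k))$ such that
\[
(1-\delta)\mu_i\le\nu_i\le\mu_i,\qquad1\le i\le k .
\]
\end{lemma}
\begin{proof}
The upper bound follows from the min-max principle. For the lower bound, put $R=T(I-\Pi)$. Since $(Rv,w)_S=b_h(v-\Pi v,w-\Pi w)$, estimate (\ref{eq:coarse}) gives $\|R\|_S\le\mu_k/2$.

Let $Tu=\mu u$ with $\mu\ge\mu_k$ and $\|u\|_S=1$. The vectors $e_l=(\mu^{-1}R)^lu$ satisfy $\|e_l\|_S\le2^{-l}$ and
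\[
u-e_{l+1}=\mu^{-1}T\big((u-e_l)+\Pi e_l\big).
\]
Thus each step consists of a coarse correction and a fine solve. By induction,
\[
u-e_m=\sum_{l=1}^m\mu^{-l}T^l\Pi e_{m-l}=Z\xi,
\]
where the $l$-th block of $\xi$ is given by $\Phi\xi^l=\mu^{-l}\Pi e_{m-l}$. We have $\|\Pi e_l\|_{b,h}\le\|e_l\|_{b,h}\le\sqrt{\mu_1}$. Hence (\ref{eq:mass}) and (\ref{eq:weyl}) give $|\xi|\le(Ck)^{m+1}$.

Extend $u\mapsto\xi$ linearly to the span of the first $i\le k$ orthonormal eigenvectors of $T$. For a unit vector $u$ in this span,
\[
\|u-Z\xi\|_S\le\eta:=\sqrt k\,2^{-m},\qquad|\xi|\le(Ck)^{m+2}.
\]
If $\eta\sqrt{\mu_1/\mu_k}<1$, the map is injective and
\[
\frac{\xi^T\mathcal H_b\xi}{\xi^T(\mathcal H_a+\alpha I)\xi}\ge\mu_i\,\frac{\big(1-\eta\sqrt{\mu_1/\mu_k}\big)^2}{(1+\eta)^2+\alpha(Ck)^{2m+4}} .
\]
Since $\mu_1/\mu_k\le Ck$, the last fraction is at least $1-\delta$ for suitable $m$ and $\alpha$ of the stated sizes. The min-max principle completes the proof.
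\end{proof}

\begin{theorem}\label{thm:accuracy}
With these parameters, the output of Algorithm \ref{alg} satisfies, for $1\le i,j\le k$,
\begin{equation}\label{eq:accuracy}
|\lambda_i-\bar\lambda_i|\le\eps\bar\lambda_i,\qquad|a_h(u_i,u_j)-\delta_{ij}|\le\eps,\qquad\|u_i-\lambda_iT_hu_i\|_{a,h}\le\eps .
\end{equation}
\end{theorem}
\begin{proof}
Lemma \ref{lem:ritz}, (\ref{eq:mu}) and (\ref{eq:small}) give $|\lambda_i\bar\mu_i-1|\le C\delta$. Put $x_i=\sqrt{1-\delta}\,u_i$. By (\ref{eq:S}) and (\ref{eq:small}), the Gram matrix $[a_h(x_i,x_j)]$ has eigenvalues $1\ge t_1\ge\dots\ge t_k\ge0$. Moreover, $b_h(x_i,x_i)\ge(1-6\delta)\bar\mu_i$.

The operator $F=\sum_ia_h(x_i,\cdot)\,x_i$ has the eigenvalues $t_1,\dots,t_k$, and its other eigenvalues are zero. By von Neumann's trace inequality, with all sums over $i\le k$,
\[
\sum b_h(x_i,x_i)=\operatorname{tr}(T_hF)\le\sum\bar\mu_it_i,\qquad\sum\|T_hx_i\|_{a,h}^2=\operatorname{tr}(T_h^2F)\le\sum\bar\mu_i^2 .
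\]
The first inequality gives $1-t_k\le6\delta k\bar\mu_1/\bar\mu_k\le C\delta k^2$. The second gives
\[
\sum\|T_hx_i-\bar\mu_ix_i\|_{a,h}^2\le\sum\big(2\bar\mu_i^2-2\bar\mu_ib_h(x_i,x_i)\big)\le12\delta k\bar\mu_1^2 .
\]
Finally, $u_i-\lambda_iT_hu_i=(1-\lambda_i\bar\mu_i)u_i-\lambda_i(T_h-\bar\mu_i)u_i$ has norm at most $C\sqrt{\delta k^3}$. The choice of $\delta$ yields (\ref{eq:accuracy}).
\end{proof}

\begin{remark}
Multiple and clustered eigenvalues are allowed. For any $t>0$, the last estimate in (\ref{eq:accuracy}) shows that the component of $u_i$ along the $\bar u_l$ with $|1-\lambda_i\bar\mu_l|\ge t$ has energy norm at most $\eps/t$.
\end{remark}

\section{Implementation with small memory}\label{sec:impl}
We use a random access machine with read-only input and write-only output. \emph{Memory} means the number of bits in its entire working state, and operations are bit operations. The input is given as follows.
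\begin{enumerate}
\item[(I1)] The vertices of $\mathcal T_h$ are rational, with a common denominator of $O(\log N)$ bits. Given a cube of side $O(h)$, one can list the elements with barycenter in it, together with their vertices and unknowns, in polylogarithmic time and memory.
\item[(I2)] The coefficient is accessed only through \emph{reads}. A read of $K\in\mathcal T_h$ returns its element stiffness matrix, rounded by a fixed rule to a requested number of digits, at a cost polynomial in that number and in $\log N$. A read is \emph{repeated} if $K$ has been read before.
\end{enumerate}
Condition (I1) holds for regular refinements of $\mathcal T_0$ without any stored mesh. For an unstructured mesh, the listing can be done by binary search if the elements are sorted by the cube of side $2^{-L}$ containing their barycenter. By (I1), any row or column of $M_h$ or $P_j$ can be generated with $\Ot(1)$ operations.

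\subsection{Exact elimination of the fine levels}
Steps 1 and 3 of Algorithm \ref{alg} are both instances of the recursion
\begin{equation}\label{eq:horner}
v_{-1}=0,\qquad v_i=Tv_{i-1}+\Phi\zeta_i,\qquad0\le i\le2m+1,
\end{equation}
with given $\zeta_i\in W_H$. In terms of the Richardson increments, it reads
\[
v_i=\sum_{l=1}^ny_{i,l},\qquad y_{i,l}=B\Big(M_hv_{i-1}-\widehat A\sum_{l'<l}y_{i,l'}\Big)+\delta_{ln}\Phi\zeta_i .
\]
Order the $q=(2m+2)n=O(\log^2(k/\eps))$ pairs $(i,l)$ lexicographically. Bold vectors have one component for each pair, and a matrix that is not bold acts on each component separately. The whole recursion is then
\begin{equation}\label{eq:system}
\by=B\bD\by+\Phi\boldsymbol\zeta .
\end{equation}
Here $\boldsymbol\zeta$ has components $\delta_{ln}\zeta_i$, and $\bD$ is a strictly lower triangular $q\times q$ block matrix whose blocks are $0$, $M_h$ or $-\widehat A$. In particular, a product of non-bold matrices and $q$ or more factors $\bD$ is zero. All inverses in this subsection are therefore finite Neumann series.

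For $0\le j\le L$, define
\[
B_j=\sum_{i>j}\omega_i\Phi_i\Phi_i^T,\qquad\bPsi_j=(I-B_j\bD)^{-1}\Phi_j,\qquad\bG_j=\Phi_j^T\bD\bPsi_j .
\]
The matrix $\bG_j$ maps a sequence of corrections on level $j$ to the resulting sequence of residuals, including the reaction of all finer levels. Write $B=B_J+\Phi B_H\Phi^T$, where
\[
B_H=\sum_{j\le J}\omega_j(P_J\cdots P_{j+1})(P_J\cdots P_{j+1})^T
\]
is a matrix on $W_H$.

\begin{lemma}\label{lem:elim}
We have $\bG_L=\bD$ and, for $1\le j\le L$,
\begin{equation}\label{eq:rec}
\bG_{j-1}=P_j^T\bG_j\bR_j,\qquad\text{where}\quad\bR_j=(I-\omega_j\bG_j)^{-1}P_j .
\end{equation}
With $\bc_J=(I-B_H\bG_J)^{-1}\boldsymbol\zeta$, the solution of (\ref{eq:system}) satisfies
\begin{equation}\label{eq:recover}
\Phi^T\bD\by=\bG_J\bc_J,\qquad\by=\bR_L\cdots\bR_{J+1}\bc_J .
\end{equation}
\end{lemma}
\begin{proof}
For any matrix $E$ on $W_j$, the definitions give $\big(I-(B_j+\Phi_jE\Phi_j^T)\bD\big)\bPsi_j=\Phi_j(I-E\bG_j)$. Hence
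\[
\big(I-(B_j+\Phi_jE\Phi_j^T)\bD\big)^{-1}\Phi_j=\bPsi_j(I-E\bG_j)^{-1}.
\]
Take $E=\omega_jI$ and multiply by $P_j$ on the right. This gives $\bPsi_{j-1}=\bPsi_j\bR_j$, and (\ref{eq:rec}) follows. Taking $j=J$ and $E=B_H$ gives $\by=\bPsi_J\bc_J$. Since $\bPsi_L=I$, we obtain (\ref{eq:recover}).
\end{proof}

Each unknown of $W_j$ is located at its node. For $x\in\mathbb Z^d$ and $j\le L$, the cube $2^{-j}(x+[0,1)^d)$ contains $O(1)$ of these unknowns. The \emph{record} $(j,x)$ consists of the rows of $\bG_j$ that belong to them, for all $q$ components. The record $(L+1,x)$ consists of the rounded stiffness matrices of the elements with barycenter in $2^{-L-1}(x+[0,1)^d)$. Records of cubes outside $[0,1)^d$ are empty. We say that a matrix has \emph{range} $t$ if its entries vanish between unknowns that are more than $t$ apart in the maximum norm.

\begin{lemma}\label{lem:local}
Every record can be stored exactly in $\Ot(1)$ bits. There is a positive integer $\rho=O(q)$, independent of the level, with the following properties.
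\begin{enumerate}
\item[(a)] For $j\le L$, the record $(j,x)$ can be computed exactly with $\Ot(1)$ operations from the records $(j+1,y)$, $y\in2x+\{-2\rho,\dots,2\rho+1\}^d$.
\item[(b)] The matrices $(I-\omega_j\bG_j)^{-1}$ and $\bR_j$ have range $\rho2^{-j}$. Each of their rows can be computed exactly with $\Ot(1)$ operations from the records of level $j$ within distance $\rho2^{-j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrices $\bD$, $P_j$, $\Phi_j$ and $B_j$ have range $C2^{-j}$, and ranges add under multiplication. For any $p\ge1$, the Neumann series expresses $\bG_j^p$ as a sum of products
\begin{equation}\label{eq:words}
\Phi_j^T\bD X_1\bD X_2\cdots X_t\bD\Phi_j,\qquad X_i\in\{B_j,\ \Phi_j\Phi_j^T\}.
\end{equation}
Only products with fewer than $q$ factors $\bD$ are nonzero, and there are at most $2^q$ of them. Thus \emph{every} power of $\bG_j$ has range $Cq2^{-j}$, and $\bG_j^q=0$.

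The entries of $\widehat A$, $M_h$ and $P_L$ have a common denominator of $O(\log(N/\delta))$ bits. For $P_L$, this follows from (I1), because the barycentric coordinates in a simplex of $\mathcal T_{L-1}$ are integer combinations of those in its ancestor in $\mathcal T_0$. The other $P_j$ have entries $0$, $\frac12$ and $1$. Hence all factors in (\ref{eq:words}) have a common denominator of $O(\log(N/\delta))$ bits, and their norms are at most $qN^C$. The entries of $\bG_j^p$ therefore have numerators and a common denominator of $O(q\log(N/\delta))$ bits, uniformly in $j$ and $p$. A record has $O(q^{d+2})$ nonzero entries, which proves the first assertion.

A row of $\bG_j^{p+1}$ is the same row of $\bG_j^p$ multiplied by $\bG_j$. By the range bound, this uses only rows of $\bG_j$ within distance $Cq2^{-j}$. Summing over $p<q$ proves (b). For $j<L$, part (a) follows in the same way from
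\[
\bG_j=\sum_{p=1}^{q-1}\omega_{j+1}^{p-1}P_{j+1}^T\bG_{j+1}^pP_{j+1}.
\]
For $j=L$, it is the assembly of $\widehat A$ from the element matrices.
\end{proof}

\subsection{The order of evaluation}
We cannot store all records of a fine level, so some records are computed several times. The next lemma controls this recomputation. The tiles that it uses grow only additively from one level to the next.

\begin{lemma}\label{lem:schedule}\leavevmode
\begin{enumerate}
\item[(a)] Let $0\le\theta\le1$. All records of level $J$ can be computed with $\Ot(N)$ operations, at most $\theta N$ repeated reads, and memory $\Ot(k+(\theta+h)^{1-d})$. The order of the reads does not depend on $A$.
\item[(b)] A single record of level $j$ can be computed with $\Ot(2^{d(L-j)})$ operations and memory $\Ot(1)$. Only elements with barycenter within distance $2\rho2^{-j}$ of its cube are read.
\end{enumerate}
\end{lemma}
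\begin{proof}
\emph{Step 1: tiles.} Fix $0\le j_0\le L+1$. We first construct a tree of integer intervals, called tiles. For $j\le j_0$, level $j$ has the single tile $[0,2^j)$, and these tiles form a path in the tree. For $j_0\le j\le L$, a tile $[a,a+b_j)$ of level $j$ has two children, namely the left and right halves of $[2a-2\rho,\,2a+2b_j+2\rho)$. Thus
\[
b_j=2^{j_0}+2\rho(j-j_0),\qquad j\ge j_0,
\]
and all tiles have length at most $b=b_{L+1}$.

A \emph{slot} is a tile together with an index $x$ in it. Its inputs are the slots of the children of this tile whose indices lie in $[2x-2\rho,\,2x+2\rho+1]$. For $j\ge j_0$, each of these indices occurs exactly once. For $j<j_0$, only indices outside $[0,2^{j+1})$ are missing. We order the slots of a level by their tiles, from left to right in the tree, and then by index. The slots of level $L+1$ are the \emph{leaves}. Their number is $\ell=2^{L+1-j_0}b$.

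In $d$ dimensions, tiles and slots are $d$-tuples of one-dimensional tiles and slots of the same level. Children and inputs are defined coordinatewise, and the leaves form the grid $\{1,\dots,\ell\}^d$. The value of a slot of level $j$ with index $x$ is the record $(j,x)$. By Lemma \ref{lem:local}(a), it can be computed from the values of its inputs. Every record of a cube in $[0,1)^d$ is the value of at least one slot.

\emph{Step 2: operations and reads.} We shall evaluate each slot once. A leaf requires $O(1)$ reads, and each of the $2^{d(L+1)}$ finest cubes occurs among the leaves. The number of repeated reads is therefore at most
\begin{equation}\label{eq:rereads}
C\big(\ell^d-2^{d(L+1)}\big)\le CN\big((2^{-j_0}b)^d-1\big).
\end{equation}
Let $j_0$ be the least integer with $2^{j_0}\theta\ge C'\rho(L+1)$, where $C'$ is a large constant. If there is no such $j_0\le L$, take $j_0=L+1$; then $b=2^{j_0}$ and no read is repeated. In both cases (\ref{eq:rereads}) is at most $\theta N$, and
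\[
b\le2^{j_0+1}\le C\rho L/(\theta+h).
\]
Level $j$ has $O(2^{dj})$ slots, so there are $O(N)$ slots in total.

\emph{Step 3: the schedule.} Traverse the $d$-dimensional tree depth first, and visit the leaves within each finest tile in lexicographic order. Whenever a slot has been evaluated, give a copy of its value to each slot that has it as an input. Evaluate a slot as soon as it has all its inputs, and then erase these copies. Records of level $J$ are also saved, once each. A search tree holds the slots that are waiting for further inputs, so the bookkeeping costs $\Ot(1)$ per slot.

The leaves of a slot are those on which it depends, directly or indirectly. Call a slot \emph{open} if some but not all of its leaves have been visited. Between two visits, only open slots hold copies, at most $(4\rho+2)^d$ each. During a visit, a slot that holds copies is open just before or just after it. It remains to count the open slots.

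\emph{Step 4: the number of open slots.} Consider first one dimension, and cut the sequence of leaves into a left and a right part. We claim that each level has a window of at most $4\rho+2$ consecutive slots, such that the slots before it have only left leaves and the slots after it have only right leaves.

This is clear for level $L+1$. Assume it for level $j+1$. The leaves below a tile are consecutive, so at most one tile of level $j$ has leaves on both sides. The slots of its children are ordered by index. Hence there is an integer $y$ such that those with index less than $y$ have only left leaves, and those with index at least $y+4\rho+2$ have only right leaves. A slot $x$ of this tile then has only left leaves if $2x<y-2\rho-1$, and only right leaves if $2x>y+6\rho+1$. At most $4\rho+2$ values of $x$ remain, which proves the claim.

In $d$ dimensions, the visited leaves always form a union of $O(L)$ boxes in $\{1,\dots,\ell\}^d$. Indeed, they consist of at most $2^d$ finished subtrees for each level, and of a lexicographic initial segment of one tile, which is a union of at most $d$ boxes. So there are $O(L)$ coordinate hyperplanes such that any visited leaf is separated from any unvisited leaf by one of them. An open slot has leaves on both sides of one of these hyperplanes. Moreover, all open slots of level $j$ belong to the one tile of that level which is being traversed. By the claim, level $j$ has at most $CL(4\rho+2)b^{d-1}$ open slots. The memory is therefore $\Ot(b^{d-1})$, in addition to $\Ot(k)$ bits for the saved records. This proves (a).

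For (b), start the splitting of Step 1 at level $j$, from a tile consisting of one slot. All tiles then have side at most $1+2\rho(L+1)$, and there are $O(2^{d(L-j)})$ of them. The schedule of Step 3 gives the bounds on operations and memory. From level $i$ to level $i+1$, the region covered by the tiles grows by $\rho2^{-i}$ in each direction, and these distances sum to at most $2\rho2^{-j}$.
\end{proof}

\subsection{Work and memory estimates}
\begin{theorem}\label{thm:upper}
Assume the setting of Section \ref{sec:wg} and (I1)--(I2). Let $1\le k\le c_0N$, $0<\eps<1/2$ and $0\le\theta\le1$. A deterministic algorithm produces $(\lambda_i,u_i)$, $1\le i\le k$, satisfying (\ref{eq:accuracy}), in two phases.
\begin{enumerate}
\item[(a)] The first phase computes $\lambda_1,\dots,\lambda_k$ with $\Ot(N+k^3)$ bit operations and memory
\[
\Ot\big(k^2+(\theta+h)^{1-d}\big).
\]
It makes at most $\theta N$ repeated reads, and its reading order does not depend on $A$.
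\item[(b)] The second phase reads the input again and writes out all coefficients of $u_1,\dots,u_k$, ordered by location. It uses $\Ot(Nk)$ bit operations and memory $\Ot(k^2)$.
\end{enumerate}
In particular, for fixed $k$ and $\theta=1$, the whole algorithm uses $\Ot(N)$ bit operations and $\Ot(1)$ bits of memory.
\end{theorem}
\begin{proof}
(a) Compute $\bG_J$ by Lemma \ref{lem:schedule}(a). For each basis vector $w$ of $W_H$, take $\zeta_0=w$ and $\zeta_i=0$ for $i>0$ in (\ref{eq:horner}). Then the component $(i+1,1)$ of $\Phi^T\bD\by$ is $\Phi^TM_hv_i=\mathcal M_iw$. By (\ref{eq:recover}), it is obtained by a block forward substitution with $I-B_H\bG_J$ and a multiplication by $\bG_J$. The substitution has $q$ steps, so its exact rational entries have $\Ot(1)$ bits. Since $\dim W_H\le Ck$, all moments are obtained with $\Ot(k^3)$ further operations and memory $\Ot(k^2)$.

The problem in Step 2 of Algorithm \ref{alg} has order $O(mk)$. Its matrices have norm at most $C^m$, and $\mathcal H_a+\alpha I\ge\alpha I$. Reduce it by a Cholesky factorization and apply the classical Jacobi method, keeping the off-diagonal entries in a priority queue. These procedures are backward stable, and for a matrix of order $t$, each rotation reduces the squared off-diagonal norm by a factor at most $1-t^{-2}$ \cite{GVL}. Thus $\Ot(1)$ digits and $\Ot(k^2)$ rotations give (\ref{eq:small}), after the computed vectors are scaled by $1-\delta/4$. This costs $\Ot(k^3)$ operations and memory $\Ot(k^2)$. Theorem \ref{thm:accuracy} gives the accuracy.

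Finally, let $\xi=(\xi^1,\dots,\xi^m)$ be one of the $k$ computed vectors. Take $\zeta_i=\xi^{m-i}$ for $i<m$, and $\zeta_i=0$ otherwise. Then $v_m=Z\xi$. We compute and keep the $k$ corresponding vectors $\bc_J$.

(b) By (\ref{eq:recover}), it suffices to produce $\bc_L=\by$, where $\bc_j=\bR_j\bc_{j-1}$. For a dyadic cube $\mathcal Q$ of level $j$, let $\mathcal Q^*$ be its enlargement by $\rho2^{-j}$ in each direction. If $\mathcal Q_1$ is the parent of $\mathcal Q$, then $\mathcal Q_1^*$ contains all points within distance $\rho2^{-j}$ of $\mathcal Q^*$. By Lemma \ref{lem:local}(b), the entries of $\bc_j$ in $\mathcal Q^*$ are determined by those of $\bc_{j-1}$ in $\mathcal Q_1^*$ and by $O(\rho^d)$ records of level $j$.

Traverse the dyadic cubes of levels $J,\dots,L$ depth first, treating all $k$ vectors together. At each cube, compute the required records afresh by Lemma \ref{lem:schedule}(b). At a cube of level $L$, write out the entries of $v_m=\sum_ly_{m,l}$ located in it. The stack occupies $\Ot(k)$ bits, and the number of operations is
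\[
\sum_{j\le L}2^{dj}\,\Ot\big(2^{d(L-j)}+k\big)=\Ot(Nk).\qedhere
\]
\end{proof}

The same elimination applies to the boundary value problem.

\begin{corollary}\label{cor:source}
Assume the setting of Section \ref{sec:wg} and (I1)--(I2). Let $f\in\mathbb R^N$ be read-only input with fixed-point entries of $\Ot(1)$ bits. A vector $v$ with $\|v-A_h^{-1}f\|_{a,h}\le\eps\|A_h^{-1}f\|_{a,h}$ can be written out with $\Ot(N)$ bit operations and memory $\Ot(1)$.
\end{corollary}
\begin{proof}
By (\ref{eq:S}) with $k=1$, it suffices to produce $v=Sf$. Its $n$ Richardson increments satisfy $\by=B\mathbf r$ and $\mathbf r=\bD\by+\mathbf f$. Here every component of $\mathbf f$ is $f$, and $\bD$ now has the blocks $-\widehat A$ below the diagonal. Define
\[
\mathbf g_j=\Phi_j^T(I-\bD B_j)^{-1}\mathbf f,\qquad\bc_j=P_j\bc_{j-1}+\omega_j\Phi_j^T\mathbf r,
\]
where $P_0\bc_{-1}=0$. Then $\by=\Phi_j\bc_j+B_j\mathbf r$, which gives $\Phi_j^T\mathbf r=\bG_j\bc_j+\mathbf g_j$. We also have $\Phi_j^T(I-\bD B_j)^{-1}(I-\bD B_{j-1})=(I-\omega_j\bG_j)\Phi_j^T$. Therefore
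\[
\mathbf g_{j-1}=P_j^T(I-\omega_j\bG_j)^{-1}\mathbf g_j,\qquad\bc_j=(I-\omega_j\bG_j)^{-1}(P_j\bc_{j-1}+\omega_j\mathbf g_j),
\]
with $\mathbf g_L=\mathbf f$ and $\bc_L=\by$. Add the local entries of $\mathbf g_j$ to the records. Lemma \ref{lem:local} remains valid, and the traversal in the proof of Theorem \ref{thm:upper}(b), started at level $0$, produces $\by$.
\end{proof}

Next we turn to the parallel eigensolver proposed in \cite{FGXZ}.

\begin{corollary}\label{cor:parallel}
Under the conditions of Theorem \ref{thm:upper}, let $p\le L$ and $k\le2^{dp}$. Assign a processor to each dyadic cube of level $p$. Let it have access to the mesh, and to the element matrices in its own and the adjacent cubes. Then $\lambda_1,\dots,\lambda_k$ can be computed in parallel time $\Ot(2^{-dp}N+k^3)$. Every processor but one stores, sends and receives only $\Ot(1)$ bits.
\end{corollary}
\begin{proof}
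Let $j=\min\{L+1,\ p+\lceil\log_2(C\rho)\rceil\}$, with $C\ge2$ so large that $j\ge J$. Each processor computes the $\Ot(1)$ records of level $j$ in its cube. By Lemma \ref{lem:schedule}(b), this needs no communication. Then compute the levels $j-1,\dots,J$ in turn by Lemma \ref{lem:local}(a), assigning each record to one processor whose cube meets it. On each level, a processor handles $\Ot(1)$ records, and each record is needed for $O(\rho^d)$ others. Finally, one processor collects $\bG_J$ and solves the coarse problem.
\end{proof}

\section{Lower bound for the memory}\label{sec:lower}
We now show that the term $(\theta+h)^{1-d}$ in Theorem \ref{thm:upper} cannot be improved. The idea is that the second variation of the first eigenvalue couples the two sides of any interface with high rank.

In this section $\Omega$ is convex, and $a_h$, $T_h$, $\bar\mu_i$ and $\bar u_i$ refer to $A=I$. Let $u$ be the first discrete eigenfunction with $\|u\|_{b,h}=1$, and put $g=\nabla_wu$. For $A=I$, the WG method is the hybridized Raviart--Thomas or Brezzi--Douglas--Marini method. The standard error estimates \cite{Boffi} give, for small $h$ and a suitable sign of $u$,
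\begin{equation}\label{eq:standard}
\bar\mu_1-\bar\mu_2\ge c,\qquad\|u_0-u^*\|_0\le Ch,
\end{equation}
where $u^*>0$ is the $L^2$-normalized first Dirichlet eigenfunction of the Laplacian.

For a symmetric matrix field $E$, let $\Lambda(E)$ be the first eigenvalue of (\ref{eq:evp}) with $A=I+E$. Define a self-adjoint operator on $[L^2(\Omega)]^d$ by
\[
\mathcal R\sigma=\sum_{i=2}^N\frac{(\sigma,\nabla_w\bar u_i)}{1-\bar\lambda_1\bar\mu_i}\,\nabla_w\bar u_i .
\]
It satisfies $\mathcal R=\mathbb Q_h\mathcal R\mathbb Q_h$.

\begin{lemma}\label{lem:taylor}
If $\|E\|_\infty\le c$, then
\[
\big|\Lambda(E)-\bar\lambda_1-(Eg,g)+(Eg,\mathcal REg)\big|\le C\|E\|_\infty^3 .
\]
\end{lemma}
\begin{proof}
Define $\mathcal E$ on $V_h$ by $a_h(\mathcal Ev,w)=(E\nabla_wv,\nabla_ww)$. Then $\|\mathcal E\|_{a,h}\le\|E\|_\infty$, and $1/\Lambda(zE)$ is the eigenvalue of $(I+z\mathcal E)^{-1}T_h$ near $\bar\mu_1$. By (\ref{eq:weyl}) and the gap in (\ref{eq:standard}), $\Lambda(zE)$ is holomorphic and bounded by $C$ in a complex disc $|z|\,\|E\|_\infty\le2c$. Cauchy's estimate bounds the Taylor remainder.

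To find the coefficients, normalize the eigenvector by $b_h(u(z),u)=1$. Testing the perturbed equation with $u$ gives $\Lambda(zE)=\bar\lambda_1+z(E\nabla_wu(z),g)$. Differentiating that equation at $z=0$ and testing with $\bar u_i$, $i\ge2$, gives
\[
(1-\bar\lambda_1\bar\mu_i)\,a_h(u'(0),\bar u_i)=-(Eg,\nabla_w\bar u_i).
\]
Since $a_h(u'(0),u)=0$, we obtain $\nabla_wu'(0)=-\mathcal REg$, and the assertion follows.
\end{proof}

Fix a closed cube $\Omega_*\subset\Omega$ and a constant $c_*>0$ with $u^*\ge2c_*$ on $\Omega_*$. Call an element $K\subset\Omega_*$ \emph{good} if $\|u_0\|_{0,K}\ge c_*|K|^{1/2}$. By (\ref{eq:standard}), at most $Ch^2N$ elements in $\Omega_*$ are not good. The \emph{patch} of a face is the set of elements that touch it.

\begin{lemma}\label{lem:rank}
Let $X$ and $Y$ be disjoint sets of elements. Let $e_1,\dots,e_t$ be faces, each shared by an element of $X$ and an element of $Y$. Assume that their patches are pairwise disjoint and consist of good elements of $X\cup Y$. Put $p=\lceil t/2\rceil$. Then there are symmetric matrix fields $E_1,\dots,E_p$ supported in $X$, and $F_1,\dots,F_p$ supported in $Y$, such that
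\[
\|E_i\|_\infty+\|F_i\|_\infty\le N^C,\qquad(E_ig,\mathcal RF_jg)=\delta_{ij}.
\]
\end{lemma}
\begin{proof}
Let $v_i\in V_h$ be equal to $1$ on $e_i$ and to zero on all other faces and in all elements. Put $\sigma_i=\nabla_wv_i$. The form $b_h$ does not involve face values, so $T_hv_i=0$. Consequently $\mathcal R\sigma_i=\sigma_i$.

For $d=2$, let $\tau_i$ be the rotated gradient of the hat function of an endpoint of $e_i$. For $d=3$, let $\tau_i$ be the curl of the Whitney edge function of an edge of $e_i$. In both cases, $\tau_i$ is piecewise constant, has continuous normal components, and is supported in the patch of $e_i$. We normalize it to have unit flux through $e_i$ from $X$ to $Y$. By (\ref{eq:wgrad}), it is orthogonal to all weak gradients, so $\mathcal R\tau_i=0$.

Let superscripts denote restriction to $X$ or $Y$. By (\ref{eq:wgrad}) and the disjointness of the patches, $(\tau_i^X,\sigma_j)=\delta_{ij}$. Therefore
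\[
\delta_{ij}=(\tau_i^X,\mathcal R\sigma_j)-(\mathcal R\tau_i,\sigma_j^X)=(\tau_i^X,\mathcal R\sigma_j^Y)-(\sigma_j^X,\mathcal R\tau_i^Y).
\]
This writes the identity of order $t$ as a difference of two matrices. Since $2p-1\le t$, Weyl's inequality shows that the $p$-th singular value of one of them is at least $1/2$. Its singular vectors give linear combinations $\phi_1,\dots,\phi_p$ of the fields restricted to $X$, and $\psi_1,\dots,\psi_p$ of the fields restricted to $Y$, with $(\phi_i,\mathcal R\psi_j)=\delta_{ij}$. Their $L^2$ norms are at most $N^C$.

It remains to write these fields in the form $\mathbb Q_h(Eg)$. Let $K$ be good. Testing (\ref{eq:evp}) with $\{v_0,0\}$ gives $-\nabla\cdot g=\bar\lambda_1u_0$ on $K$. Hence $\|g\|_{0,K}\ge ch^{1+d/2}$ by an inverse inequality. For $\chi\in G_r(K)$, put $E_\chi=\chi g^T+g\chi^T$. Then
\[
(E_\chi g,\chi)_K\ge\int_K|\chi|^2|g|^2\ge c|K|^{-1}\|\chi\|_{0,K}^2\|g\|_{0,K}^2 .
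\]
The last inequality follows by compactness on the reference element, because a product of nonzero polynomials is nonzero. Thus $\chi\mapsto\mathbb Q_h(E_\chi g)$ is a bijection of $G_r(K)$. If $\mathbb Q_h(E_\chi g)=\phi$, the same inequality gives
\[
\|E_\chi\|_{\infty,K}\le C|K|^{-1}\|\chi\|_{0,K}\|g\|_{0,K}\le C\|\phi\|_{0,K}/\|g\|_{0,K}.
\]
Apply this to $\phi_i$ and $\psi_j$ on each element of the patches to obtain $E_i$ and $F_j$.
\end{proof}

We combine this lemma with a division of the computation into time segments, in the manner of Hong and Kung \cite{HongKung}. Two further known results are needed. First, a set of $t$ points containing at most half of a cubic grid in dimension $d$ is joined to its complement by at least $ct^{1-1/d}$ grid edges \cite{BL}. Second, two parties holding $x,y\in\{0,1\}^p$ must exchange at least $cp$ bits to compute $x\cdot y$ modulo $2$ with success probability $2/3$, even with shared randomness \cite{ChorGoldreich}.

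\begin{theorem}\label{thm:lower}
Let $\Omega$ be convex. There are constants $c,C,\gamma,h_0>0$ such that the following holds for every mesh as in Section \ref{sec:wg} with $h\le h_0$, and every $0\le\theta\le1$. Consider a deterministic or randomized algorithm that accesses $A$ as in (I2), in an order fixed in advance, with at most $\theta N$ repeated reads. Suppose that, for every symmetric measurable $A$ with $\frac12I\le A\le\frac32I$, it halts with the first eigenvalue of (\ref{eq:evp}) in its memory, to relative accuracy $N^{-\gamma}$ and with probability at least $2/3$. Then its memory is at least
\[
c\,(\theta+h)^{1-d}-C\log N .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: a time interval with a large interface.} By appending reads, we may assume that every element is read at least once. Place a cubic grid of spacing $2h$ in the cube concentric with $\Omega_*$ and of half its side. It has $N_*\simeq N$ points. Assign to each point an element containing it; distinct points receive distinct elements. Call a point \emph{spoiled} if some element within distance $3h$ of it is not good or is read more than once. At most $C(\theta+h)N$ grid edges have a spoiled endpoint.

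Let $t=\lfloor(c_1/(\theta+h))^d\rfloor$, where $c_1$ is a small constant. Then $t\le N_*/2$. If $t=0$, the asserted bound is trivial for suitable constants, so assume $t\ge1$. Sort the points by the time at which their elements are first read. Cut this list into consecutive groups of $t$ points, and discard an incomplete last group.

There are at least $N_*/(2t)$ groups, and a grid edge leaves at most two of them. Hence, for some group, the number of leaving edges with a spoiled endpoint is at most
\[
C(\theta+h)t\le Cc_1t^{1-1/d}.
\]
If $c_1$ is small, the isoperimetric inequality shows that at least $ct^{1-1/d}$ edges leave this group and have no spoiled endpoint.

Let $\mathcal I$ be the shortest time interval containing the first reads of the elements of this group. Let $X$ be the set of elements read only during $\mathcal I$, and $Y$ the set of elements never read during $\mathcal I$. Every element that is read once lies in $X\cup Y$. Each of the edges just found joins an element of $X$ to an element of $Y$. The elements meeting this edge lie in $X\cup Y$ and are connected through faces. So one of these faces separates $X$ from $Y$, and its patch consists of good elements of $X\cup Y$. Each such patch overlaps the patches of only $O(1)$ other edges. After selecting a disjoint subfamily, Lemma \ref{lem:rank} applies with
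\[
p\ge c\,(\theta+h)^{1-d}.
\]

\emph{Step 2: a communication protocol.} For $x,y\in\{0,1\}^p$, put
\[
E(x,y)=\kappa\Big(\sum_ix_iE_i+\sum_jy_jF_j\Big),\qquad\Lambda_{x,y}=\Lambda(E(x,y)).
\]
Choose $\kappa=N^{-C'}$ with a large constant $C'$. Then $\|E(x,y)\|_\infty\le\frac12$, and Lemmas \ref{lem:taylor} and \ref{lem:rank} give
\begin{equation}\label{eq:ip}
\big|\Lambda_{x,y}-\Lambda_{x,0}-\Lambda_{0,y}+\Lambda_{0,0}+2\kappa^2\,x\cdot y\big|\le\kappa^3N^C\le\kappa^2/10 .
\end{equation}
Take $\gamma=2C'+1$, so that the error of the algorithm is at most $\kappa^2/10$ for small $h$.

Let Alice hold $x$ and Bob hold $y$. They simulate the algorithm for $A=I+E(x,y)$. Bob knows $A$ outside $X$, so he can run it until the beginning of $\mathcal I$. He sends the memory state to Alice. She knows $A$ outside $Y$, so she can run it through $\mathcal I$. She returns the state, together with $O(\log N)$ bits that give $\Lambda_{x,0}$ to within $\kappa^2/10$. Bob completes the run and recovers the integer $x\cdot y$ from (\ref{eq:ip}), with probability at least $2/3$. If the memory is $\mathfrak m$ bits, then $2\mathfrak m+C\log N\ge cp$, which proves the theorem.
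\end{proof}

\begin{remark}
For $k=1$ and $\eps=N^{-\gamma}$, the algorithm of Theorem \ref{thm:upper}(a) satisfies the hypotheses of Theorem \ref{thm:lower}. On convex domains its memory is therefore optimal in this class, up to logarithmic factors, for every $\theta\in[0,1]$. The lower bound places no restriction on the running time.
\end{remark}

\section{Concluding remarks}
For uniformly elliptic coefficients and quasi-uniform meshes accessible by location, a fixed number of the lowest WG eigenpairs can be computed in nearly linear time and polylogarithmic memory. The augmented subspace reduces the problem to a few coarse moments, and these can be evaluated exactly by local operations. On convex domains, for fixed reading orders and a suitable inverse polynomial accuracy, the resulting relation between memory and repeated reads is sharp up to logarithmic factors for the first eigenvalue.

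These are complexity results, and we have not implemented the scheme. The powers of the logarithms are large, and the constants depend on the contrast $C_A/c_A$. Strongly graded meshes, unbounded contrast and nonlinear eigenvalue problems are not covered. The lower bound does not address algorithms that adapt their reading order to the coefficient.

\end{document}
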